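# Variational inequalities, offer surfaces and the largest equilibrium domain of monotone tame households

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient condition for a monotone, tame household never to destroy existence of equilibria in an exchange economy. Commodities are finitely many and endowments are interior. Preferences may be incomplete, intransitive, nonconvex, discontinuous and interdependent. Tame means that the graph of budget-exhausting demand is either closed or definable in an o-minimal structure (for example, semialgebraic). We prove that such a household has an equilibrium with all continuous convex partners, externalities allowed, if and only if one Variational Inequality operator selects maximal elements on all its budget sets. Equivalently, a closed part of that graph projects onto a set which separates the trades above the endowment from those below it. Any finite number of these households have an equilibrium together, and the condition is decidable for semialgebraic data with rational coefficients. If the household has no externalities and desires every commodity, classical homothetic partners who trade additional commodities suffice for the test. Neither monotonicity nor tameness can be dropped.

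**Keywords:** General equilibrium, Variational inequality problem, Maximal domain, Non-ordered preferences, Offer surface.

**JEL Classification:** C62, D11, D51.

## 1 Introduction

In this paper we determine, among monotone and tame households, exactly which ones can be admitted to an exchange economy without risking the existence of equilibria. They are the households whose choice problem can be handled by a Variational Inequality.

The assumptions on preferences used in existence theorems have been weakened many times. Gale and Mas-Colell [10] dispensed with completeness and transitivity. Gourdel [11] weakened convexity and openness. He and Yannelis [14] and Podczeck and Yannelis [21] allowed discontinuities. Each of these results gives sufficient conditions, and none says where the process must stop.

Donato and Villanacci [8] approach the problem through Variational Inequalities. They attach an operator to each household, show that the solutions of the associated inequality are maximal elements, and then solve one inequality for the whole economy. They observe that their theorem falls short of the economic literature, and they propose to close the gap. This raises a broader question. Is there any household for which existence can be guaranteed, but not by their method?

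We show that the answer is negative under two assumptions: a weak form of monotonicity, and tameness, which holds when demand has closed graph or when the data are semialgebraic. Call a household *variational* if some upper semicontinuous operator with compact convex values selects maximal elements on all its budget sets. Economies of variational households have equilibria. Conversely, if a monotone tame household is not variational, we construct partners with continuous concave utility functions with whom it has no equilibrium. These partners have externalities, as the model of [8] permits. When the household has none and desires every commodity, the externalities can be replaced by additional commodities.

The link between the two statements is geometric. A household is variational exactly when its offer surface, with supporting prices that form a closed set, splits the space of trades in two. If it does, the two sides tell us how to define the operator. If it does not, there is a path from one side to the other, and we turn that path into an economy without equilibria. For semialgebraic data the criterion can be checked by an algorithm.

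Section 2 presents the model and the main results. Section 3 proves sufficiency and Section 4 necessity. Section 5 shows that both assumptions are needed. Section 6 compares our results with the literature. The Appendix collects the known results we use.

## 2 Households, Variational Inequality problems and the main results

### 2.1 Definition of equilibrium

There are $C\ge2$ commodities. We denote by $B$ and $S$ the closed unit ball and the unit sphere. We work with net trades, so $Z$ below is the consumption set minus the endowment.

**Definition 1** *A household is a triple $(Z,m,P)$ such that*

- *$Z\subseteq\mathbb R^C$ is closed, convex and bounded below, and $0\in\operatorname{Int}Z$;*
- *$m\ge0$ is an integer and $P:Z\times\mathbb R^m\rightrightarrows Z$ is nonempty valued.*

*Its budget set and its demand at $p\in\mathbb R^C$ are*
$$\beta(p)=\{z\in Z:\langle p,z\rangle\le0\},\qquad D(p,\omega)=\{z\in\beta(p):P(z,\omega)\cap\beta(p)=\varnothing\}.$$

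Here $P(z,\omega)$ is the set of trades strictly preferred to $z$ when the household receives the signal $\omega$ from the rest of the economy. If $m=0$, the household has no externalities.

**Definition 2** *An economy is a finite family of households $(Z_h,m_h,P_h)_{h=1}^H$ together with continuous signal maps $\alpha_h:\prod_{k\ne h}Z_k\to\mathbb R^{m_h}$. An equilibrium is a pair $(z,p)$ such that $\sum_hz_h=0$ and $z_h\in D_h(p,\alpha_h(z_{-h}))$ for any $h$.*

**Remark 3** *1. The model of [8], in which $P_h$ depends on the whole allocation, is the case in which $\alpha_h$ is the inclusion. One extends $P_h$ to all signals by nearest point projection onto $\prod_{k\neq h}Z_k$.*

*2. Since $P$ is nonempty valued, $D(0,\omega)=\varnothing$. Hence equilibrium prices are nonzero. By market clearing, $\langle p,z_h\rangle=0$ for any $h$.*

**Definition 4** *A household is regular if $P$ has open graph in $Z\times\mathbb R^m\times Z$, is convex valued, and $z\notin P(z,\omega)$ for any $(z,\omega)$.*

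Regular households satisfy the hypotheses of both [8] and [10]. By an *operator* we mean an upper semicontinuous set-valued function with nonempty, compact, convex values. Given an operator $G:Z\times\mathbb R^m\rightrightarrows\mathbb R^C$ and a convex set $K\subseteq Z$, Problem $GVI(K,G,\omega)$ is the following:
$$\text{find } z\in K \text{ for which there is } g\in G(z,\omega) \text{ with } \langle g,y-z\rangle\ge0 \text{ for any } y\in K.$$

**Definition 5** *A household is variational if there is an operator $G$ such that, for any $p\in\mathbb R^C$ and any $\omega$, every solution to $GVI(\beta(p),G,\omega)$ belongs to $D(p,\omega)$.*

Taking $p=0$, we see that $GVI(Z,G,\omega)$ then has no solution.

### 2.2 The offer set

For $z\in Z$, let
$$Q(z,\omega)=\{p\in\mathbb R^C:\ \langle p,z\rangle=0\ \text{ and }\ \langle p,y\rangle>0\text{ for any }y\in P(z,\omega)\}.$$
These are the prices at which $z$ is demanded and exhausts the budget. Whatever $P$ is, the set $Q(z,\omega)$ is convex and does not contain $0$.

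**Definition 6** *The offer set of a household is*
$$\Gamma=\{(z,\omega,p)\in Z\times\mathbb R^m\times S:\ p\in Q(z,\omega)\}.$$
*For $\Gamma'\subseteq\Gamma$, the offer surface $O(\Gamma')$ is the projection of $\Gamma'$ to $\mathbb R^C\times\mathbb R^m$.*

**Assumptions**

(i) (*Monotonicity*) There are linearly independent $d^1,\dots,d^C\in\mathbb R^C$ such that, for any $(z,\omega)$ and any $c$, we have $z+td^c\in P(z,\omega)$ for some $t>0$.

(ii) (*Tameness*) $\Gamma$ is closed, or $\Gamma$ is definable in an o-minimal expansion of the real field.

**Remark 7** *1. Assumption (i) holds if $z+\mathbb R^C_{++}\subseteq P(z,\omega)$ for any $(z,\omega)$. If it holds with $d^1,\dots,d^C$ the canonical basis, we say that the household desires every commodity.*

*2. Assumption (ii) holds if $Z$ and the graph of $P$ are definable, in particular if they are semialgebraic. No continuity is then required. See [9] for definable sets and [6] for their use in equilibrium theory.*

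Under Assumption (i), let $d$ be the unit vector in the direction of $\sum_cd^c$, and put
$$L^\pm=\{(td,\omega):\ \pm t>0,\ \omega\in\mathbb R^m\}.$$
These two sets are connected, and they do not meet $O(\Gamma)$ (Proposition 18).

**Definition 8** *A set $\Gamma'\subseteq\Gamma$ separates if $L^+$ and $L^-$ lie in different connected components of $(\mathbb R^C\times\mathbb R^m)\setminus O(\Gamma')$.*

### 2.3 The main results

**Theorem 9** *Let the household $h=(Z,m,P)$ satisfy Assumptions (i) and (ii). The following statements are equivalent.*

1. *Every economy formed by $h$ and regular households has an equilibrium.*
2. *Some subset of $\Gamma$ which is closed in $\mathbb R^C\times\mathbb R^m\times S$ separates.*
3. *$h$ is variational.*
4. *There is a regular household $(Z,m,P^*)$ whose demand satisfies $D^*(p,\omega)\subseteq D(p,\omega)$ for any $(p,\omega)$.*

*If $m=0$ and $\Gamma$ is closed, they are also equivalent to the following one.*

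5. *Every economy formed by $h$ and one regular household without externalities has an equilibrium.*

**Corollary 10** *Let $\mathcal D$ be a class of households satisfying (i) and (ii). Every economy whose members are regular or belong to $\mathcal D$ has an equilibrium if and only if all members of $\mathcal D$ are variational. In particular, there is a largest class with this property.*

The partners in statement 1 may have externalities. The next result uses only textbook consumers.

**Definition 11** *A household in $\mathbb R^n$ is classical if it has consumption set $\mathbb R^n_+$, a strictly positive endowment, no externalities, and a utility function $\mathcal U$ which is continuous, concave, homogeneous of degree one, and such that $\mathcal U(x')>\mathcal U(x)$ when $x'\gg x$.*

*A classical extension of $h=(Z,0,P)$ is an economy with $n\ge C$ commodities formed by classical households and by $h$, which trades in $Z\times\{0\}$ with unchanged preferences. We require that some classical household have empty demand whenever the first $C$ prices are all zero.*

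The last requirement keeps the commodities of $h$ from being all free. It holds, for example, if one partner has strictly increasing utility.

**Theorem 12** *Let $h$ have no externalities, desire every commodity and satisfy (ii). Then $h$ is variational if and only if every classical extension of $h$ has an equilibrium. It is enough to consider extensions with $2C$ commodities and $2C+1$ classical households.*

**Corollary 13** *There is an algorithm which decides whether statements 1–4 of Theorem 9 hold, given a household satisfying (i) whose set $Z$ and graph of $P$ are described by polynomial equalities and inequalities with rational coefficients.*

## 3 Sufficient conditions for existence

### 3.1 Economies of variational households

Assumptions (i) and (ii) are not used in this subsection. The first proof follows Section 4 of [8] and uses Bergstrom's modified budget sets [5].

**Proposition 14** *For $h=1,\dots,H$, let $Z_h\subseteq\mathbb R^n$ be closed, convex and bounded below, with $0\in Z_h$. Let $G_h:\prod_kZ_k\rightrightarrows\mathbb R^n$ be an operator. Assume there are no $h$, $z$ and $g\in G_h(z)$ with $\langle g,y-z_h\rangle\ge0$ for any $y\in Z_h$.*

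*Then there are $z\in\prod_hZ_h$, $p\in S$ and $g_h\in G_h(z)$ such that $\sum_hz_h=0$ and $\langle p,z_h\rangle=0$ for any $h$. Moreover, for any $h$ such that $\inf_{y\in Z_h}\langle p,y\rangle<0$,*
$$\langle g_h,y-z_h\rangle\ge0\quad\text{for any }y\in Z_h\text{ with }\langle p,y\rangle\le0 .$$

**Proof.** The sets $Z_h$ are bounded below. So there is $R$ such that $\|z_h\|<R$ for any $h$ whenever $z\in\prod_hZ_h$ and $\|\sum_hz_h\|\le1$. Put $K_h=Z_h\cap RB$. For $\varepsilon>0$ and $p\in B$, let
$$\beta_h^\varepsilon(p)=\{y\in K_h:\langle p,y\rangle\le1-\|p\|+\varepsilon\}.$$
This set-valued function is closed and convex valued. It is lower semicontinuous because $y=0$ satisfies the inequality strictly.

Apply Theorem 26 on $\prod_hK_h\times B$, with constraint $\prod_h\beta_h^\varepsilon(p)\times B$ and operator $\prod_hG_h(z)\times\{-\sum_hz_h\}$. We get $z_h^\varepsilon\in\beta_h^\varepsilon(p^\varepsilon)$ and $g_h^\varepsilon\in G_h(z^\varepsilon)$ with $\langle g_h^\varepsilon,y-z_h^\varepsilon\rangle\ge0$ on $\beta^\varepsilon_h(p^\varepsilon)$, where $p^\varepsilon$ maximizes $\langle\cdot,\sum_hz^\varepsilon_h\rangle$ on $B$. If the sum is not zero, then $\|p^\varepsilon\|=1$ and
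$$\Big\|\sum_hz_h^\varepsilon\Big\|=\sum_h\langle p^\varepsilon,z_h^\varepsilon\rangle\le H\varepsilon .$$

Let $(z,p,g)$ be a limit along a sequence $\varepsilon\to0$. Then $\sum_hz_h=0$, $g_h\in G_h(z)$, and $z_h$ belongs to
$$A_h=\{y\in Z_h:\langle p,y\rangle\le1-\|p\|\}.$$
Moreover $\langle g_h,y-z_h\rangle\ge0$ for any $y\in K_h$ with $\langle p,y\rangle<1-\|p\|$. If one such $y$ exists, they are dense in $A_h\cap K_h$. Since $\|z_h\|<R$, the inequality then holds on the whole convex set $A_h$.

Suppose $\|p\|<1$. Then $y=0$ is such a point for any $h$. By market clearing, some $h$ has $\langle p,z_h\rangle\le0<1-\|p\|$. For this $h$ the inequality extends from $A_h$ to $Z_h$, against the assumption. Hence $\|p\|=1$, and market clearing gives $\langle p,z_h\rangle=0$ for any $h$. Finally, if $Z_h$ contains a point of negative value, so does $K_h$, by scaling. ■

**Proposition 15** *Every economy of variational households has an equilibrium.*

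**Proof.** Apply Proposition 14 to the operators $z\mapsto G_h(z_h,\alpha_h(z_{-h}))$. Since $0\in\operatorname{Int}Z_h$, each $z_h$ solves the Variational Inequality on $\beta_h(p)$. By Definition 5, it is demanded. ■

**Proposition 16** *Assume that $P$ is lower semicontinuous and that, for any $(z,\omega)$,*

*a. $z\notin\operatorname{conv}P(z,\omega)$;*

*b. $[y',y)\cap P(z,\omega)\ne\varnothing$ for any $y\in P(z,\omega)$ and $y'\in Z\setminus\{y\}$.*

*Then the household is variational. In particular, regular households are variational.*

**Proof.** As in [1] and [8], define
$$N^>(z,\omega)=\{g:\langle g,y-z\rangle\le0\text{ for any }y\in P(z,\omega)\},\qquad G=\operatorname{conv}(N^>\cap S).$$
By a. and the separation theorem, $G$ is nonempty valued. Lower semicontinuity of $P$ makes the graph of $N^>$ closed. By Carathéodory's theorem, $G$ has closed graph too. Its values lie in $B$, so it is an operator.

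We claim that, for $g\in N^>(z,\omega)$,
$$\text{if } \langle g,y'-z\rangle>0 \text{ for some } y'\in Z, \text{ then } \langle g,y-z\rangle<0 \text{ for any } y\in P(z,\omega). \tag{1}$$
Indeed, if $\langle g,y-z\rangle=0$, then $\langle g,\cdot-z\rangle$ is positive on $[y',y)$, which contradicts b.

Suppose $g\ne0$ and $\pm g\in N^>(z,\omega)$. Then $P(z,\omega)$ lies in the hyperplane $\langle g,\cdot-z\rangle=0$, while $Z$ does not. This contradicts (1) for $g$ or for $-g$. Hence the convex cone $N^>(z,\omega)$ is pointed, and $0\notin G(z,\omega)$.

Let $z$ solve $GVI(\beta(p),G,\omega)$ with the vector $g$. Since $g\neq0$ and $\beta(p)$ has nonempty interior, $\langle g,y'-z\rangle>0$ for some $y'\in\beta(p)$. By (1), $P(z,\omega)$ does not meet $\beta(p)$. ■

**Proposition 17** *Statements 3 and 4 of Theorem 9 are equivalent for any household.*

**Proof.** Statement 4 implies statement 3 by Proposition 16. Conversely, given $G$ as in Definition 5, put
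$$P^*(z,\omega)=\{y\in Z:\langle g,y-z\rangle<0\text{ for any }g\in G(z,\omega)\}.$$
This set-valued function is convex valued and irreflexive. It has open graph because $G$ is an operator. Let $K\subseteq Z$ be convex and $z\in K$. By Theorem 27, $P^*(z,\omega)\cap K=\varnothing$ if and only if $z$ solves $GVI(K,G,\omega)$. With $K=Z$, this shows that $P^*$ is nonempty valued. With $K=\beta(p)$, it gives $D^*\subseteq D$. ■

### 3.2 From a separating offer surface to an operator

Let $E=d^\perp$. We write trades as $z=u+sd$, with $u\in E$ and $s\in\mathbb R$.

**Proposition 18** *Under Assumption (i), the following statements hold.*

1. *$d$ is a recession direction of $Z$, and $d\ge0$.*
2. *There is $\kappa>0$ such that, for any $(z,\omega)$, each $p\in Q(z,\omega)$ is a positive multiple of $d+\pi$ for some $\pi\in\Pi:=\{\pi\in E:\|\pi\|\le\kappa\}$.*
3. *The convex sets $\widehat L^\pm=\{(u+sd,\omega):\pm s>\kappa\|u\|\}$, which contain $L^\pm$, do not meet $O(\Gamma)$.*

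**Proof.** 1. By (i), the closed interval $\{t\ge0:td^c\in Z\}$ has no largest element. So each $d^c$, and hence $d$, is a recession direction of $Z$. Since $Z$ is bounded below, $d\ge0$.

2. If $p\in Q(z,\omega)$, then (i) gives $\langle p,d^c\rangle>0$ for any $c$. Normalize $p$ by $\langle p,d\rangle=1$. These $C$ positive numbers then have a fixed sum, and they determine $p$. So $p$ lies in a fixed bounded set.

3. If $\langle d+\pi,u+sd\rangle=0$ with $\pi\in\Pi$, then $|s|=|\langle\pi,u\rangle|\le\kappa\|u\|$. ■

**Proposition 19** *If Assumption (i) holds and a closed set $\Gamma'\subseteq\Gamma$ separates, then the household is variational.*

**Proof.** The set $O=O(\Gamma')$ is closed because $S$ is compact. Let $U$ be the component of its complement which contains $L^+$. Then $U$ is open, $\partial U\subseteq O$, $\widehat L^+\subseteq U$ and $\widehat L^-\cap U=\varnothing$. In particular, $\{0\}\times\mathbb R^m\subseteq\partial U\subseteq O$.

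*Step 1. $U\subseteq\operatorname{Int}Z\times\mathbb R^m$.*

If $z\notin Z$, the ray $\{z-td:t\geq 0\}$ stays outside $Z$. It eventually enters the half-space $\{y:\langle d,y\rangle<\inf_Z\langle d,\cdot\rangle\}$. Hence $(\mathbb R^C\setminus Z)\times\mathbb R^m$ is connected. This set misses $O$ and meets $L^-$, so it misses $U$. Since $U$ is open, the claim follows.

*Step 2. Definition of the operator.*

For $w=(z,\omega)\in\mathbb R^C\times\mathbb R^m$, let $\delta=\delta(w)$ be the distance from $w$ to $O$. Let $\sigma=\sigma(w)$ be $1$ on $U$, $0$ on $O$ and $-1$ elsewhere. Define
$$\widehat T(w)=\operatorname{conv}\{p:(w',p)\in\Gamma'\text{ for some }w'\text{ with }\|w'-w\|\le\delta+(\kappa+2)\sqrt\delta\}+2\sqrt\delta\,B,$$
$$T(w)=\{g\in\widehat T(w):\ \sigma\langle g,z\rangle\ge\delta/(1+\kappa)\}.$$
Since $\Gamma'$ is closed and $\delta$ is continuous, $\widehat T$ has closed graph. It is also locally bounded and convex valued. We have $T=\widehat T$ on $O$, and $\sigma$ is locally constant outside $O$. Hence $T$ has the same three properties. Moreover, by convexity of $Q(w)$,
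$$\varnothing\ne T(w)\subseteq Q(w)\quad\text{for any }w\in O. \tag{2}$$

*Step 3. $T(w)\neq\varnothing$ for $w\notin O$.*

Suppose first that $\|z\|>\sqrt\delta$. Take $(w',p)\in\Gamma'$ with $\|w'-w\|=\delta$. Then $|\langle p,z\rangle|\le\delta$. The vector $g=p+2\sigma\sqrt\delta\,z/\|z\|$ belongs to $\widehat T(w)$, and $\sigma\langle g,z\rangle\ge-\delta+2\delta=\delta$.

Suppose now that $\|z\|\le\sqrt\delta$. We have $z\ne0$ because $w\notin O$. The point $(z-\sigma(\kappa+2)\|z\|d,\ \omega)$ lies in $\widehat L^-$ if $\sigma=1$, and in $\widehat L^+$ if $\sigma=-1$. So the segment joining it to $w$ has exactly one end in $U$. That segment therefore contains a point
$$w'=(z-\sigma sd,\omega)\in O,\qquad \delta\le s\le(\kappa+2)\sqrt\delta .$$
Take $p$ with $(w',p)\in\Gamma'$. Then $p\in\widehat T(w)$. By Proposition 18.2, $\sigma\langle p,z\rangle=s\langle p,d\rangle\ge\delta/(1+\kappa)$.

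*Step 4. Desired result.*

By Steps 2 and 3, the restriction of $G=-T$ to $Z\times\mathbb R^m$ is an operator. Let $z$ solve $GVI(\beta(p),G,\omega)$ and put $w=(z,\omega)$. Then there is $g\in T(w)$ with
$$\langle g,y\rangle\le\langle g,z\rangle\quad\text{for any }y\in\beta(p). \tag{3}$$
If $\sigma(w)=-1$, then $\langle g,z\rangle<0$, and $y=0$ violates (3). If $\sigma(w)=1$, then $\langle g,z\rangle>0$ and $z\in\operatorname{Int}Z$, so $y=(1+\varepsilon)z$ violates (3) for small $\varepsilon>0$.

Hence $w\in O$, and $g\in Q(w)$ by (2). Thus $\langle g,\cdot\rangle$ is positive on $P(w)$ and, by (3), nonpositive on $\beta(p)$. Therefore $z\in D(p,\omega)$. ■

## 4 Necessary conditions for existence

In this section $h=(Z,m,P)$ satisfies (i) and (ii). Put $V=E\times\mathbb R^m$, with elements $v=(u,\omega)$. For $\pi\in E$, let
$$z(u,\pi)=u-\langle\pi,u\rangle d .$$
This is the only trade with $E$-component $u$ and zero value at prices $d+\pi$. The map
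$$(u,\omega,\pi)\mapsto\Big(z(u,\pi),\ \omega,\ \frac{d+\pi}{\|d+\pi\|}\Big)$$
is a semialgebraic homeomorphism of $V\times\Pi$ onto a closed set which contains $\Gamma$. We use it to regard $\Gamma$ as a subset of $V\times\Pi$. Closedness and definability are preserved.

### 4.1 A closed core of the offer set

When $\Gamma$ is not closed, we need one closed subset which controls all of it. The retraction onto a barycentric subcomplex is a standard device of tame topology. We adapt it to control its behavior at infinity.

**Proposition 20** *There are a set $\Gamma_0\subseteq\Gamma$, closed in $V\times\Pi$, and a continuous map $r=(r_V,r_\Pi):\Gamma\to\Gamma_0$ such that*

*a. $r$ maps bounded sets to bounded sets;*

*b. $\langle r_V(v,\pi),v\rangle/\|v\|\to+\infty$ as $\|v\|\to\infty$ with $(v,\pi)\in\Gamma$.*

**Proof.** If $\Gamma$ is closed, take $\Gamma_0=\Gamma$ and the identity map.

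Let $\Gamma$ be definable. Let $M$ be the product of the closed unit ball of $V$ with $\Pi$, and $M_\infty$ the product of the unit sphere of $V$ with $\Pi$. Identify $V\times\Pi$ with $M\setminus M_\infty$ through $v\mapsto v/(1+\|v\|)$. By Theorem 28, we may regard $M$ as a finite simplicial complex in which $\Gamma$ and $M_\infty$ are unions of open simplices. Each open simplex is then of one of three types: contained in $\Gamma$, contained in $M_\infty$, or *residual*.

Each $x\in M$ is, in a unique way, a convex combination of the barycenters of the simplices $\tau$ with weights $\lambda_\tau(x)$ whose support is a chain of faces. The weights are continuous in $x$, and $x$ lies in the open simplex at the top of its chain.

Let $a(x)$ be the total weight of the simplices contained in $\Gamma$, and $b(x)$ that of the residual simplices. Then $a>0$ on $\Gamma$. Since $M_\infty$ is closed, $x\in M_\infty$ if and only if $a(x)+b(x)=0$. Put
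$$\Gamma_0=\{x\in M\setminus M_\infty:\ b(x)=0\}.$$
This set is closed in $M\setminus M_\infty$. It is contained in $\Gamma$, since the top simplex of each of its points is neither residual nor in $M_\infty$.

For $x\in\Gamma$, define $r(x)$ by changing the weights as follows:

- keep the weights of the simplices in $M_\infty$;
- set the residual weights to zero;
- multiply the weights of the simplices in $\Gamma$ by $(a(x)+b(x))/a(x)$.

Then $r:\Gamma\to\Gamma_0$ is continuous and preserves $a+b$. A subset of $V\times\Pi$ is bounded exactly when $a+b$ is bounded away from zero on it. This proves a.

Let $x_j=(v_j,\pi_j)\in\Gamma$ with $\|v_j\|\to\infty$. Along a subsequence, $x_j\to x\in M_\infty$. Then $b(x_j)\to0$. The weights of $x_j$ and $r(x_j)$ differ in total by $2b(x_j)$, so $r(x_j)\to x$ as well. Thus $\|r_V(x_j)\|\to\infty$, and $r_V(x_j)$ and $v_j$ have the same limit direction. This proves b. ■

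### 4.2 A vector field whose zeros avoid the offer set

Suppose that $\Gamma_0$ does not separate. The complement of $O(\Gamma_0)$ is open, so its components are path connected. Hence there is a continuous path
$$\gamma:\mathbb R\to(\mathbb R^C\times\mathbb R^m)\setminus O(\Gamma_0),\qquad \gamma(t)=(td,0)\ \text{ for }|t|\ge1. \tag{4}$$

**Proposition 21** *If $\Gamma_0$ does not separate, there are $R>0$ and a $C^\infty$ map $f:(\mathbb R\times V)\times E\to\mathbb R\times V$ such that, writing $\xi=(t,v)$,*

*a. $f(\xi,\pi)=\xi$ whenever $\|\xi\|\ge R$;*

*b. $f(\xi,\pi)\ne0$ whenever $(v,\pi)\in\Gamma$.*

**Proof.** Identify $\mathbb R^C\times\mathbb R^m$ with $\mathbb R\times V$ through $(u+sd,\omega)\mapsto(s,(u,\omega))$, and write $\gamma=(\gamma_0,\gamma_V)$. For $(v,\pi)\in\Gamma$, the projection of $r(v,\pi)$ to $O(\Gamma_0)$ has the form $(\rho(v,\pi),r_V(v,\pi))$, where $\rho$ is continuous and $|\rho|\le\kappa\|r_V\|$.

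*Step 1. A field on $A:=\mathbb R\times\Gamma$.*

Define
$$F(t,v,\pi)=\big(\gamma_0(t)-\rho(v,\pi),\ \ r_V(v,\pi)-\gamma_V(t)\big).$$
By (4), $F$ has no zeros.

The function $\gamma_V$ is bounded. So, by Proposition 20.b, there is $R_1>0$ such that the second component of $F$ has positive inner product with $v$ when $\|v\|\ge R_1$. By Proposition 20.a, $\rho$ is bounded for $\|v\|\le R_1$. So there is $R_0\ge1$ such that the first component of $F$ has the sign of $t$ when $\|v\|\le R_1$ and $|t|\ge R_0$. Therefore $F(\xi,\pi)$ is not a nonpositive multiple of $\xi$ when $\|\xi\|\ge R_2:=R_0+R_1$.

For $j=1,2$, choose a smooth $\chi_j:\mathbb R\times V\to[0,1]$ which equals $1$ for $\|\xi\|\le R_2+j-1$ and $0$ for $\|\xi\|\ge R_2+j$. Then
$$f_1=\chi_1F+(1-\chi_1)\xi$$
is continuous and has no zeros on $A$. It equals $\xi$ for $\|\xi\|\ge R_2+1$.

*Step 2. A smooth field on the whole space.*

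Each $x\in A$ is the center of an open ball $B_x$ of $\mathbb R\times V\times E$ such that $\langle f_1(x),f_1(x')\rangle>0$ for any $x'\in A\cap B_x$. Countably many of these balls, with centers $x_i$, cover $A$. Let $\psi_i$ be smooth, positive on $B_{x_i}$ and zero elsewhere. Choose $\varepsilon_i>0$ so small that
$$f_2=\sum_i\varepsilon_i\psi_i\,f_1(x_i)$$
converges uniformly together with all its derivatives. Then $f_2$ is smooth everywhere, and $\langle f_2,f_1\rangle>0$ on $A$.

Put $f=\chi_2f_2+(1-\chi_2)\xi$ and $R=R_2+2$. Property a. is clear. At the points of $A$ where $\chi_2<1$ we have $f_1=\xi$. Hence $\langle f,f_1\rangle>0$ on $A$, which gives b. ■

### 4.3 Economies without equilibria

We now build partners whose equilibrium conditions force $f$ to vanish over the offer set.

**Proposition 22** *If $\Gamma_0$ does not separate, some economy formed by $h$ and regular households has no equilibrium. The partners have continuous utility functions which are concave in their own trade.*

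**Proof.** *Step 1. The type of partner.*

A partner of radius $\varrho>0$ has the set of trades $\{u+sd:\|u\|\le\varrho,\ s\ge-\kappa\varrho\}$, which is bounded below because $d\ge0$. Its signal is $(a,b)\in E\times E$, and its utility is
$$s+\langle b,u\rangle-\tfrac12\|u-a\|^2 .$$
It is a regular household. At prices $d+\pi$ with $\pi\in\Pi$, it chooses $s=-\langle\pi,u\rangle$, which is always feasible. Its unique choice of $u$ is
$$u=a+b-\pi,\quad\text{provided that }\|a+b-\pi\|\le\varrho. \tag{5}$$

*Step 2. The economy.*

Since $\dim E\ge1$, there are an integer $k$ and linear maps $\iota:\mathbb R\times V\to E^k$ and $\Lambda:E^k\to\mathbb R\times V$ such that $\Lambda\circ\iota$ is the identity. We use partners $0,1,\dots,2k+1$, and denote by $u_j$ the $E$-component of the trade of partner $j$. Put
$$\xi=(t_\xi,u_\xi,\omega_\xi):=-\Lambda(u_{k+1},\dots,u_{2k}).$$
Household $h$ receives the signal $\omega_\xi$. Partner $0$ has radius $\kappa$ and signal $(0,0)$. Each partner $j\ge1$ receives the signal $(a_j,-u_0)$, where
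$$(a_1,\dots,a_k)=\iota\big(\xi-f(\xi,-u_0)\big),\qquad a_{k+i}=-u_i\ \ (1\le i\le k),\qquad a_{2k+1}=-u_0-u_\xi .$$
Each signal is a continuous function of the trades of the other households.

By Proposition 21.a, $\|\iota(\xi-f(\xi,\pi))\|$ is bounded on $\mathbb R\times V\times\Pi$. Give partners $1,\dots,2k$ a common radius larger than this bound. Then $\|a_{2k+1}\|$ is bounded over all allocations. Give the last partner a radius larger than that bound.

*Step 3. There is no equilibrium.*

Suppose there is one, in which $h$ trades $z$. By Remark 3, the price belongs to $Q(z,\omega_\xi)$. We may therefore take it to be $d+\pi$ with $\pi\in\Pi$. By (5), $u_0=-\pi$, and then $u_j=a_j$ for any $j\ge1$. Hence
$$\xi=\Lambda(u_1,\dots,u_k)=\xi-f(\xi,\pi),$$
that is, $f(\xi,\pi)=0$.

Moreover $\sum_{j=0}^{2k+1}u_j=-u_\xi$, so market clearing gives $z=z(u_\xi,\pi)$. Thus $(u_\xi,\omega_\xi,\pi)\in\Gamma$. This contradicts Proposition 21.b. ■

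**Proposition 23** *If $m=0$ and $\Gamma$ is closed and does not separate, then $h$ has no equilibrium with some single regular partner without externalities.*

**Proof.** Take $\gamma$ as in (4), with $\Gamma_0=\Gamma$. Choose $e\gg(1,\dots,1)$ such that $\gamma(t)\ll e$ for any $t\le1$. Put
$$Y=e-\mathbb R^C_+,\qquad Y_0=(O(\Gamma)\cap Y)\cup\partial Y .$$
For $t\le1$, the point $\gamma(t)$ is outside the closed set $Y_0$. The maps $z\mapsto(z-\gamma(t))/\|z-\gamma(t)\|$ from $Y_0$ to $S$ converge to the constant $d$ as $t\to-\infty$, uniformly on bounded sets. So the map for $t=1$ is homotopic to a constant. By Theorem 29, there is a continuous $\phi:Y\to S$ with
$$\phi(z)=\frac{z-d}{\|z-d\|}\quad\text{for any }z\in Y_0 .$$

The partner has the set of trades $-Y$ and preferences
$$P'(-z)=\{y\in-Y:\langle\phi(z),y+z\rangle>0\}.$$
If $z\in\partial Y$, then $\|z\|>1$, so $\langle z-d,z\rangle>0$ and $0\in P'(-z)$. If $z\in\operatorname{Int}Y$, then $-z+\varepsilon\phi(z)\in P'(-z)$ for small $\varepsilon>0$. Hence $P'$ is nonempty valued, and the partner is regular.

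In an equilibrium, $h$ trades some $z\in O(\Gamma)\cap Y$ at a price $p\in Q(z)$, and the partner trades $-z$. Since $\langle p,z\rangle=0<\langle p,d\rangle$, we have $\langle p,\phi(z)\rangle<0$. So in both cases above the preferred trade is affordable, a contradiction. ■

**Proof of Theorem 9.** Statement 2 implies 3 by Proposition 19. Statement 3 implies 1 by Propositions 15 and 16. If 1 holds, then $\Gamma_0$ separates by Proposition 22, which gives 2. Statements 3 and 4 are equivalent by Proposition 17. Finally, 1 implies 5, and when $m=0$ and $\Gamma$ is closed, 5 implies 2 by Proposition 23. ■

**Proof of Corollary 10.** Sufficiency follows from Propositions 15 and 16, and necessity from Theorem 9. ■

**Proof of Corollary 13.** The proof of Theorem 9 shows that $h$ is variational if and only if $\Gamma_0$ separates, whichever triangulation is used to define $\Gamma_0$.

By quantifier elimination we can compute a description of $\Gamma$. We can also find $d^1,\dots,d^C$ and $\kappa$ with real algebraic entries, since their defining properties are first-order formulas. By Theorem 28, a suitable triangulation defined over the real algebraic numbers exists. It can be found by enumeration, because being such a triangulation is a decidable property of a candidate.

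This gives a semialgebraic description of $O(\Gamma_0)$. It remains to test whether $(d,0)$ and $(-d,0)$ lie in the same component of its complement. That is decidable, again by Theorem 28. ■

### 4.4 Classical partners

The variable $\xi$, which was carried by externalities in Proposition 22, will now be carried by the prices of the additional commodities.

**Proof of Theorem 12.** We write prices as $(p,q)\in\mathbb R^C\times\mathbb R^{n-C}$.

Let $h$ be variational, with operator $G$. Classical households are regular, hence variational. Apply Proposition 14, using $Z\times\{0\}$ and $G\times\{0\}$ for $h$. Markets clear, and each classical household receives a trade it demands. By the last requirement in Definition 11, $p\ne0$. So $Z$ contains a trade of negative value, and the trade of $h$ solves the Variational Inequality on $\beta(p)$. Hence we have an equilibrium.

Now suppose that $h$ is not variational. By Proposition 19, $\Gamma_0$ does not separate. Take $f$ and $R$ from Proposition 21. Here $V=E$ and $d=(1,\dots,1)/\sqrt C$. We identify $\mathbb R\times E$ with $\mathbb R^C$ through $(t,u)\mapsto td+u$, and write $u_\xi$ for the $E$-component of $\xi$. Let $n=2C$.

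*Step 1. The first partner.*

It has endowment $(1,\dots,1)$ and utility
$$\Big(\min_{c\le C}x^c\cdot\prod_{c=1}^Cx^{C+c}\Big)^{1/(C+1)} .$$
It is classical, and its demand is empty if $p=0$ or if some $q^c\le0$. Put $W=\sum_cp^c+\sum_cq^c$. At strictly positive prices its net demand is $\zeta^0=(\theta,\dots,\theta,\eta)$, where $\theta$ is repeated $C$ times and
$$\theta=\frac{W}{(C+1)\sum_cp^c}-1,\qquad \eta^c=\frac{W}{(C+1)q^c}-1 .$$
These formulas define a smooth function on the open cone $\Omega=\{(p,q):\sum_cp^c>0,\ q\gg0\}$.

Let $\varepsilon_0=1/(2C+2)$ and
$$\Sigma=\{(p,q):W>0,\ q\gg0,\ \|\eta\|\le\varepsilon_0\}.$$
On $\Sigma$ we have $1/(C+\frac32)\le q^c/W\le1/(C+\frac12)$ for any $c$. Hence $\Sigma$ is closed in the half-space $\{W>0\}$, and $\Sigma\subseteq\Omega$.

*Step 2. The other partners.*

Let $\lambda=2R/\varepsilon_0$. On $\Omega$, put $\xi=\lambda\eta$, $\pi=p/\langle p,d\rangle-d$ and
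$$\zeta^*=\Big(-z(u_\xi,\pi)-\frac{\langle q,f(\xi,\pi)\rangle}{\lambda\langle p,d\rangle}\,d,\ \ \frac{f(\xi,\pi)}\lambda\Big).$$
Both $\zeta^0$ and $\zeta^*$ are smooth, homogeneous of degree zero and orthogonal to $(p,q)$.

Let $\chi$ be smooth, equal to $1$ for $\|\eta\|\le\varepsilon_0/2$ and to $0$ for $\|\eta\|\ge\varepsilon_0$. Define $\zeta=\chi(\eta)(\zeta^*-\zeta^0)$ on $\Omega$, and $\zeta=0$ outside $\Sigma$. By Step 1, $\zeta$ is smooth on $\{W>0\}$. Proposition 30 gives $2C$ classical households whose aggregate net demand is $\zeta$ at all strictly positive prices.

*Step 3. There is no equilibrium.*

Suppose there is one, in which $h$ trades $(z,0)$. All budget constraints bind, so $p\in Q(z)$. Since $h$ desires every commodity, $p\gg0$. By Step 1, $q\gg0$. So the aggregate net demand of the partners is $\zeta^0+\zeta$.

Its last $C$ coordinates are equal to $f(\xi,\pi)/\lambda$. Indeed, $\chi(\eta)=1$ when $\|\xi\|\le R$, and $f(\xi,\pi)/\lambda=\eta$ when $\|\xi\|\ge R$. Clearing of the last $C$ markets therefore gives $f(\xi,\pi)=0$. Then $\|\xi\|<R$ and $\chi(\eta)=1$, so clearing of the first $C$ markets gives $z=z(u_\xi,\pi)$. Thus $(u_\xi,\pi)\in\Gamma$. This contradicts Proposition 21.b. ■

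## 5 The role of the assumptions

Without either assumption, there are two households which are each compatible with all regular partners but not with each other. Theorem 9 then fails, and no largest class exists. In both examples $C=2$ and $m=0$.

**Proposition 24** *There are two households which satisfy Assumption (i) and statement 1 of Theorem 9, and which together form an economy without equilibria.*

**Proof.** Let $Z=[-1,\infty)^2$. To a function $\mu:\mathbb R\to[1/8,7/8]$ associate
$$P_\mu(z)=\{y\in Z:\mu(z^1)(y^1-z^1)+(y^2-z^2)>0\}.$$
This household desires both commodities. It is regular if $\mu$ is continuous. Define
$$\mu_1(s)=\tfrac12+\tfrac14\sin\tfrac1s\ \ (s\ne0),\qquad\mu_1(0)=\tfrac12,\qquad \mu_2(s)=\begin{cases}\mu_1(-s)+\frac18&\text{if }s\le0,\\[2pt] \mu_1(-s)-\frac18&\text{if }s>0.\end{cases}$$

*There is no equilibrium between the two households.* Prices would be $(p,1)$ with $p>0$. The trades would be $(s,-ps)$ and $(-s,ps)$, with $|s|\le1$. A household which can sell more of commodity 1 must have $\mu\ge p$ at its trade. One which can sell more of commodity 2 must have $\mu\le p$.

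The first case applies to any household whose first coordinate is nonnegative, so $p\le7/8$. Then the second case applies to both households. If $s\ge0$, we get $\mu_2(-s)\le p=\mu_1(s)$. If $s<0$, we get $\mu_1(s)\le p=\mu_2(-s)$. Both conclusions contradict the definition of $\mu_2$.

*Each household satisfies statement 1.* Fix $i$ and the regular partners. There are $a_j<0<b_j$ tending to $0$ with $\mu_i(a_j)=\mu_i(b_j)=\mu_i(0)$. Replacing $\mu_i$ by the constant $\mu_i(0)$ on $[a_j,b_j]$ gives a continuous function, and hence an equilibrium for each $j$.

If, for some $j$, the first coordinate of the household's trade lies outside $[a_j,b_j]$, this is an equilibrium of the original economy. Otherwise all of them are equilibria of the regular economy with $\mu\equiv\mu_i(0)$. Normalize prices to lie in $S$ and take a convergent subsequence.

The demand of a regular household is closed at nonzero prices, since a preferred affordable trade can be perturbed to a preferred trade of negative value. So the limit is an equilibrium for $\mu\equiv\mu_i(0)$. In it, the household's first coordinate is $0$. It is therefore an equilibrium for $\mu_i$. ■

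**Proposition 25** *There are two households with closed semialgebraic offer sets which satisfy statement 1 of Theorem 9, and which together form an economy without equilibria.*

**Proof.** Let $Z=[-2,\infty)^2$, let $J$ be the rotation by a right angle, and take distinct $p_1,p_2\in S$. For $i=1,2$, define
$$P_i(Jp)=\{y\in Z:\langle p,y\rangle>0\}\ \text{ for }p\in S,\qquad P_i(0)=\{y\in Z:\langle p_i,y\rangle>0\},$$
and $P_i(z)=\{0\}$ at every other $z$. For $p\in S$, the demand $D_i(p)$ is $\{Jp\}$ if $p\ne p_i$, and $\{Jp,0\}$ if $p=p_i$. The two demands never add up to zero.

Alone, household $i$ has the equilibrium $(0,p_i)$. Given $H\ge1$ regular partners, repeat the proof of Proposition 14 for the partners. Insert $Jp$ as the trade of household $i$, both in their signals and in the aggregate trade. Since $\langle p,Jp\rangle=0$ and $\|Jp\|\le1$ on $B$, every step is unchanged. We obtain $p\in S$ and demanded trades with $\sum_hz_h+Jp=0$, which is an equilibrium. ■

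## 6 Comparison with the available results

### 6.1 Variational Inequality literature

Equilibria are obtained from Variational Inequalities in [17] for utility functions, and in [20] and [8] for general preferences. The recent paper [12] proves a cycle of equivalences between the Hartman–Stampacchia theorem, the Gale–Nikaidô–Debreu lemma and the classical fixed point theorems. That result compares methods of proof, while Theorem 9 identifies the households to which the method applies.

The closest work is [8]. Its Proposition 53 assumes convex valued preferences and a further condition of interior point type, called (vii\*) there. Its Remark 59 points out that Gourdel's theorem [11] is more general. Propositions 15 and 16 recover that theorem, in the form reported in Proposition 58 of [8], with the normal cone operator itself.

Corollary 10 goes further. In the model of Section 2, consider any existence theorem which imposes its hypotheses household by household and admits the regular households. It cannot cover a monotone tame household which is not variational. For this conclusion the operator must be allowed to differ from the normal cone operator and to depend on the endowment, as it does in Proposition 19.

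### 6.2 Economic literature

The theorems in [10], [11], [14] and [21] give sufficient conditions. The last two rest on the continuous inclusion property, which asks for a nonempty local selection of $P\cap\beta$ near a point where this set is nonempty. Imposed at all such points, it makes the offer set closed.

Variational households need not have a closed offer set. Take $Z=[-1,\infty)^2$ and $P(z)=\{y\ge z:y\ne z\}$. The trade $0$ is demanded at all strictly positive prices but not at $(1,0)$. Condition b. of Proposition 16 fails too. Yet the constant operator $G=\{(-1,-1)\}$ shows that the household is variational. On the other hand, [14] and [21] treat price-dependent preferences and boundary endowments, which we do not.

Replacing a preference by a better behaved one, as in statement 4 of Theorem 9, is in the spirit of Borglin and Keiding [7]. Once statement 4 is known, existence also follows from [10]. The new content of Theorem 9 is that such a replacement is necessary, and that it is detected by the offer surface.

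Necessary and sufficient conditions for a given economy are known in terms of aggregate excess demand [24], and in parametric examples with a nonconvex agent [18]. Domains characterized by conditions on individuals are familiar for indivisible goods; see [13], [3], [2] and [16]. We borrow from that literature the idea of testing one agent against well behaved partners. We are not aware of an earlier result of this kind for finite exchange economies with divisible goods and non-ordered, discontinuous preferences.

## 7 Appendix

### 7.1 Some needed results

**Theorem 26** ([23]; Theorem 78 in [8]) *Let $X\subseteq\mathbb R^l$ be nonempty, compact and convex. Let $K:X\rightrightarrows X$ be closed and lower semicontinuous, with nonempty convex values. Let $F:X\rightrightarrows\mathbb R^l$ be an operator. Then there are $x\in K(x)$ and $g\in F(x)$ such that $\langle g,y-x\rangle\ge0$ for any $y\in K(x)$.*

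**Theorem 27** ([22]) *If $A,K\subseteq\mathbb R^l$ are nonempty and convex, and $A$ is compact, then*
$$\inf_{y\in K}\max_{g\in A}\langle g,y\rangle=\max_{g\in A}\inf_{y\in K}\langle g,y\rangle .$$

**Theorem 28** ([9], Chapter 8; [4]) *Let $M$ be a compact definable set, and let $M_1,\dots,M_k$ be definable subsets of $M$. There is a definable homeomorphism from a finite simplicial complex onto $M$ under which each $M_i$ corresponds to a union of open simplices. If the sets are semialgebraic and defined over the real algebraic numbers, so can be the homeomorphism. Over those numbers, quantifier elimination is effective, and it is decidable whether two points lie in the same connected component of a semialgebraic set.*

**Theorem 29** (Borsuk; [15], Chapter VI) *Let $Y_0$ be closed in $Y\subseteq\mathbb R^l$. A continuous map from $Y_0$ to a sphere which is homotopic to a constant extends continuously to $Y$.*

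### 7.2 Mantel's construction

The following decomposition is due to Mantel [19]. We include a proof because we need it at all strictly positive prices, not only on a compact set of them.

**Proposition 30** *Let $\zeta:\{p\in\mathbb R^n:\sum_cp^c>0\}\to\mathbb R^n$ be smooth and homogeneous of degree zero, with $\langle p,\zeta(p)\rangle=0$. There are $n$ classical households whose demands at any $p\gg0$ are single valued and whose aggregate net demand is $\zeta(p)$.*

**Proof.** Let $a_{ii}=2/(n+1)$, and $a_{ij}=1/(n+1)$ for $i\ne j$. This matrix is invertible and doubly stochastic. Let $e_1,\dots,e_n$ be its rows, and put $b_j=\sum_ia_{ij}e_i$. Both families are bases of strictly positive vectors, and $\sum_jb_j=\sum_ie_i$. Write $\zeta=\sum_i\zeta_ie_i$. For $p\in\mathbb R^n_+\setminus\{0\}$, define
$$\varphi_i(p)=\exp(-\varepsilon\zeta_i(p))\prod_j\langle b_j,p\rangle^{a_{ij}} .$$

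For $\varepsilon=0$, the gradient of $\varphi_i$ is strictly positive on the unit simplex $\Delta$. Its second derivative in a direction $w$ is
$$\varphi_i(p)\Big[\Big(\sum_ja_{ij}y_j\Big)^2-\sum_ja_{ij}y_j^2\Big],\qquad y_j=\frac{\langle b_j,w\rangle}{\langle b_j,p\rangle}.$$
This is negative unless $w$ is a multiple of $p$. In particular, it is negative for any nonzero $w$ tangent to $\Delta$. By compactness, we can fix $\varepsilon>0$ such that each $\varphi_i$ is concave on $\Delta$ and has strictly positive gradient there. Since $\varphi_i$ is homogeneous of degree one,
$$\varphi_i(p')\le\langle\nabla\varphi_i(p),p'\rangle\quad\text{for any }p,p'\in\mathbb R^n_+\setminus\{0\}, \tag{6}$$
with equality at $p'=p$.

Give household $i$ the endowment $e_i/\varepsilon$ and the utility
$$\mathcal U_i(x)=\min_{p'\in\Delta}\frac{\langle p',x\rangle}{\varphi_i(p')}.$$
It is classical. Fix $p\gg0$ and put $\nu=\langle p,e_i\rangle/(\varepsilon\varphi_i(p))$. Every affordable bundle has utility at most $\nu$. By (6), the bundle $\nu\nabla\varphi_i(p)$ is affordable and attains $\nu$.

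If $x$ is any optimal bundle, the function $p'\mapsto\langle p',x\rangle-\nu\varphi_i(p')$ is nonnegative and vanishes at the interior point $p$. Its gradient is zero there, so $x=\nu\nabla\varphi_i(p)$.

Aggregate demand is therefore
$$\frac1\varepsilon\sum_i\langle p,e_i\rangle\Big(\sum_j\frac{a_{ij}b_j}{\langle b_j,p\rangle}-\varepsilon\nabla\zeta_i(p)\Big)=\frac1\varepsilon\sum_jb_j-\sum_i\langle p,e_i\rangle\nabla\zeta_i(p).$$
The first term is the aggregate endowment. Differentiating the identity $\sum_i\zeta_i(p)\langle p,e_i\rangle=0$ gives $-\sum_i\langle p,e_i\rangle\nabla\zeta_i(p)=\zeta(p)$, as desired. ■
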